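# INFORMATION GAINED OVER MAXIMUM LIKELIHOOD IN CURVED EXPONENTIAL FAMILIES WITH DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

An estimator can be judged by the Fisher information that it retains from a sample. This criterion is unchanged by one-to-one transformations of the estimator, so that it depends only on the partition of the sample space into level sets. In a curved exponential family the maximum likelihood estimator (m.l.e.) has flat level sets orthogonal to the model. Among smooth estimators it minimizes the limit of the information loss as the sample size $N$ increases. We ask how much can still be gained at the orders that this limit does not see.

The limiting loss was studied by Fisher (1925) and Rao (1961). Efron (1975) identified it with the squared statistical curvature, and showed that discrete data need separate treatment. Amari (1982) gave the multiparameter theory in terms of two dual curvatures. Later work has reduced the loss of sufficiency by enlarging the statistic (Suzuki (1978)), or has applied and reinterpreted the limiting constant (Liu and Ihler (2014), Vos (2026)). Kano (1998) went to fifth order under a different criterion, the concentration of bias-adjusted estimators.

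The closest earlier work is Amari (1987, §4.2). He asked whether some estimator minimizes the information loss everywhere up to order $N^{-1}$, and reported from an unpublished calculation that none does. This leaves open how large a gain is possible, and whether the m.l.e. can be improved at all parameter values simultaneously. We know of no published answer to either question.

The present paper answers both for curved exponential families in which the sample mean has a bounded density. Information is measured by its trace in the Fisher metric. The competitors are consistent estimators with locally bounded loss and locally bounded $C^{1,\alpha}$ norms, and they may depend on $N$ in any manner. Let $G_N(u)$ be the gain over the m.l.e., let $H$ be the exponential curvature, and let $Z$ be the third-order tensor (2.1) below.

1. When $\alpha>1/2$, every smooth function $\varphi$ of compact support satisfies
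$$\limsup_{N\to\infty} N\int G_N\varphi^2\,dV\le\int|\varphi Z+2H\nabla\varphi|^2\,dV .$$
The bound is sharp. When the squared curvature is positive definite, these inequalities characterize all the smooth gain functions that can be attained.
2. Smooth estimators that do not depend on $N$ attain exactly the fraction $(k+2)/(k+4)$ of these gains, where $k$ is the codimension of the model.
3. The exponent $1/2$ is sharp. When $\alpha\le1/2$ and the curvature does not vanish, the largest averaged gain is of order $N^{-2\alpha}$, up to logarithmic factors.
4. When $\alpha>1/2$ and the squared curvature is positive definite, the m.l.e. is admissible at order $N^{-1}$ exactly when a first-order differential equation has a solution satisfying a recurrence condition. It is inadmissible for a normal distribution with known coefficient of variation. For $m$ independent copies of Fisher's problem of the Nile, it is admissible if and only if $m\le2$.

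For quadratic risk, the connections among admissibility, dimension, recurrence and principal eigenvalues are due to Stein (1956), Brown (1971), Levit (1980) and Ghosh and Sinha (1981). We borrow that line of thought. For information loss the operator is built from the imbedding curvature, and one must in addition control the information carried by fine oscillations of the level sets.

Chapter 2 introduces the geometrical quantities. Chapter 3 expands the gain without assuming an expansion of the estimator. Chapter 4 proves the sharp bounds, Chapter 5 constructs the estimators of low regularity, and Chapter 6 treats admissibility and examples.

## 2. GEOMETRICAL QUANTITIES AND CLASSES OF ESTIMATORS

### 2.1 Curvatures of the model

Let $S$ be a regular minimal exponential family on $R^n$, with densities $\exp\{\theta\cdot x-\psi(\theta)\}$, expectation parameter $\eta$ and covariance matrix $\Sigma(\eta)$. Let $M$ be the subfamily $\theta=\theta(u)$, $u\in U\subset R^m$, and put $k=n-m\ge1$. We assume throughout:

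$A_1$. The set $U$ is open and convex, and $\theta(u)$ is a smooth imbedding.

$A_2$. For some sample size, the sample mean $\bar x$ has a Lebesgue density which is bounded, locally uniformly in $\theta$.

Subscripts on $\theta(u)$ and $\eta(u)$ denote partial derivatives, and repeated indices are summed. The metric, the exponential connection and the skewness tensor are
$$g_{ab}=\theta_a\cdot\eta_b,\qquad \Gamma_{abc}=\theta_{ab}\cdot\eta_c,\qquad T_{abc}=\eta_{ab}\cdot\theta_c-\Gamma_{abc}.$$
The last is the third moment of the score and is symmetric. Norms of tensors, raised indices, the divergence and the volume $dV$ refer to $g$.

Choose a smooth basis $\nu_\kappa(u)$, $\kappa=1,\dots,k$, of $\{x:\theta_a(u)\cdot x=0\text{ for all }a\}$, orthonormal with respect to $\Sigma^{-1}$. Put
$$H_{ab\kappa}=\theta_{ab}\cdot\nu_\kappa,\qquad K_{abc\kappa}=\theta_{abc}\cdot\nu_\kappa-\Gamma_{ab}{}^dH_{dc\kappa}-\Gamma_{ac}{}^dH_{db\kappa}-\Gamma_{bc}{}^dH_{da\kappa}.$$
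Thus $H$ is the exponential curvature, and $\gamma^2=|H|^2$ is Efron's curvature when $m=1$. We define
$$Z_{a\kappa}=\tfrac12g^{bc}K_{abc\kappa}-T_a{}^{bc}H_{bc\kappa}.\tag{2.1}$$
For a function $\varphi$ and a tensor field $\beta=(\beta^{a\kappa})$, write
$$(H\nabla\varphi)_{a\kappa}=H_{ab\kappa}g^{bc}\partial_c\varphi,\qquad (H\beta)^c=g^{cb}H_{ab\kappa}\beta^{a\kappa},$$
$$\mathcal D\varphi=\varphi Z+2H\nabla\varphi,\qquad Q(\varphi)=\int|\mathcal D\varphi|^2dV,$$
$$R(\beta)=2\operatorname{div}(H\beta)-2Z\cdot\beta-|\beta|^2 .$$
Integration by parts gives, for $\varphi\in C_c^\infty(U)$,
$$\int R(\beta)\varphi^2dV=Q(\varphi)-\int|\varphi\beta+\mathcal D\varphi|^2dV.\tag{2.2}$$
The following condition is used only where it is stated.

$A_3$. The squared curvature $H_{ac\kappa}H_{bd\kappa}g^{cd}$ is positive definite at every point.

When $m=1$, this means that $\gamma$ never vanishes.

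### 2.2 Information gain

The relation $x=\eta(t)+\nu_\kappa(t)y^\kappa$ defines coordinates $(t,y)$ in a neighborhood of $\eta(U)$. By the m.l.e. we mean the consistent root of the likelihood equation, which is $\hat u=t$ in this neighborhood. The values of an estimator outside the neighborhood will play no role.

Let $e=(e_N)$ be a sequence of measurable maps from $R^n$ to $R^m$. The score of the sample is $s_a=N\theta_a(u)\cdot\{\bar x-\eta(u)\}$. The information lost by $e_N(\bar x)$ is the expected conditional covariance of $s$ (Amari (1987), (4.4)). Its trace is
$$\Delta_N(e;u)=\min_\chi E_u|s-\chi(e_N(\bar x))|^2,\tag{2.3}$$
where $\chi$ ranges over measurable functions. The **gain** of $e$ is
$$G_N(u)=\Delta_N(\hat u;u)-\Delta_N(e;u).$$

For $0<\alpha\le1$, the class $\mathcal E_\alpha$ consists of the sequences which satisfy, for every compact $U_0\subset U$:

(i) the maps $e_N$ are bounded in $C^{1,\alpha}$ on a fixed neighborhood of $\eta(U_0)$;

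(ii) $e_N(\eta(u))\to u$ on $U_0$;

(iii) $\Delta_N(e;u)$ is bounded in $N$ and $u\in U_0$.

We say that $e$ **attains** a function $q$ if $NG_N(u)\ge q(u)-o(1)$, uniformly on compact sets.

## 3. EXPANSION OF THE INFORMATION GAIN

### 3.1 Local density

Put $\varepsilon=N^{-1/2}$, $L=\log N$, $v=y/\varepsilon$ and $z=(t-u)/\varepsilon$. The symbol $\tilde O(r)$ denotes a quantity bounded by $CrL^C$ for some constant $C$. All estimates are uniform for $u$ in a compact set. We call the set $\max_a|z^a|\le L$, $|v|\le L$ the window at $u$.

Let $I(x,x')$ be the Kullback–Leibler divergence from the member of $S$ with mean $x$ to that with mean $x'$. We use the saddlepoint expansion (Barndorff-Nielsen and Cox (1979), Jensen (1995)). Under $A_2$ it states that the density of $\bar x$ is
$$(N/2\pi)^{n/2}\det\Sigma(x)^{-1/2}e^{-NI(x,\eta(u))}\{1+N^{-1}a_1(x)+O(N^{-2})\},$$
uniformly on compact sets of means, where $a_1$ is smooth. Omit the last remainder, and let $p(t,v)$ be the resulting density in the coordinates $(t,v)$. Let $\omega$ be the standard normal density on $R^k$, and put
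$$w_u(t)=(2\pi\varepsilon^2)^{-m/2}\sqrt{\det g(t)}\;e^{-NI(\eta(t),\eta(u))}.$$

The Jacobian of $(t,y)\mapsto x$ at $y=0$ is $(\det\Sigma\det g)^{1/2}$. Moreover,
$$I(x,\eta(u))=I(x,\eta(t))+I(\eta(t),\eta(u))+\{\theta(t)-\theta(u)\}\cdot\nu_\kappa(t)y^\kappa .$$
The first term is $|y|^2/2+O(|y|^3)$, and the last vanishes to second order at $t=u$. Taylor's formula therefore gives, on any fixed multiple of the window,
$$p=w_u\omega\{1+\varepsilon p_1(u,z,v)+\tilde O(\varepsilon^2)\},\qquad \partial_t\log(p/w_u)=\tilde O(1).\tag{3.1}$$
Here $p_1$ is a polynomial with terms of the types $v$, $vvv$ and $zzv$, whose coefficients are smooth in $u$. In particular, **$p_1$ is even in $z$**. Also $\partial_t\log w_u=\tilde O(\varepsilon^{-1})$.

By Chernoff's bound, the complement of half the window has probability smaller than every power of $N$. Restrict the expectation in (2.3) to any region between half the window and twice the window. The minimum then changes by less than every power of $N$, because the restricted minimizer is polynomially bounded and can be used in the unrestricted problem. Replacing the true density by $p$ causes a further relative error $O(\varepsilon^4)$.

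The score decomposes as
$$s=s_0(t)+A(t,v),$$
$$s_{0a}=N\theta_a(u)\cdot\{\eta(t)-\eta(u)\},\qquad A_a=\varepsilon^{-1}\theta_a(u)\cdot\nu_\kappa(t)v^\kappa .$$
We have
$$A_a=-H_{ab\kappa}(u)z^bv^\kappa+\tilde O(\varepsilon),\qquad |A|\le C|z||v|,\qquad \partial_tA=\tilde O(\varepsilon^{-1}).\tag{3.2}$$

### 3.2 Normal form of the level sets

We say that $e$ has a **normal form** if the following holds for large $N$, for $\tau$ in any given compact subset of $U$, and for $|v|\le L$. There is a $C^1$ change of coordinates
$$t=\tau+D(\tau,v)$$
such that $e_N$ is a one-to-one function of $\tau$ alone, and
$$\int_{|v|\le L}D\,\omega\,dv=0,\qquad D=\tilde O(\varepsilon^{1+\alpha}),\qquad \partial D=\tilde O(\varepsilon^\alpha).\tag{3.3}$$
Here $\partial D$ is the derivative in $\tau$. We also require it to be $\alpha$-Hölder in $\tau$, uniformly in $N$ and $v$. The displacement $D$ depends on $N$ but not on the true parameter.

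**Lemma 3.1.** Every member of $\mathcal E_\alpha$ has a normal form. So does every sequence satisfying (i) and (ii) whose $y$-derivative at $y=0$ is locally $O(\varepsilon^\alpha)$.

*Proof.* By (i) and (ii), $e_N(t,0)\to t$ locally in $C^1$. Hence, for $|y|\le\varepsilon L$, the equation $e_N(t,y)=\sigma$ has on any compact convex region a solution $t=F(\sigma,y)$ which is bounded in $C^{1,\alpha}$ and is $C^1$-close to the identity in $\sigma$.

Let $\tau(\sigma)$ be the $\omega$-average of $F(\sigma,\varepsilon v)$ over $|v|\le L$. This map is also $C^1$-close to the identity, so that it can be inverted. Put $D=F-\tau$. The first and third relations in (3.3), and the Hölder bound, follow from this definition.

For $|\tau-u|=O(\varepsilon L)$, Taylor's formula gives
$$D=\varepsilon B_uv+\tilde O(\varepsilon^{1+\alpha}),$$
where $B_u$ is the bounded matrix $\partial_yF(\sigma,0)$ at $\tau(\sigma)=u$. This proves the second assertion.

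For the first assertion, consider the set $|\tau-u|\le\varepsilon$, $|v|\le1$. The density of $((\tau-u)/\varepsilon,v)$ is bounded below there, and
$$s=s_0(\tau)+\varepsilon^{-1}g(u)B_uv+\tilde O(\varepsilon^{\alpha-1}).$$
Thus (2.3) gives $\Delta_N(e;u)^{1/2}\ge c|B_u|/\varepsilon-\tilde O(\varepsilon^{\alpha-1})$ with $c>0$. By (iii), $B_u=\tilde O(\varepsilon^\alpha)$. ∎

From now on $z=(\tau-u)/\varepsilon$, and integrals in $(\tau,v)$ extend over the window. Write $\langle f\rangle=\iint fw_u\omega\,d\tau\,dv$ and $\|f\|^2=\langle|f|^2\rangle$. Put
$$X=ND,\qquad \Theta_{ab}(\tau)=\theta_a(u)\cdot\eta_b(\tau),$$
$$\Lambda=\big\langle (A\cdot\Theta X)(1+\varepsilon p_1)\big\rangle,\qquad P(\tau)=\int A(\tau,v)\operatorname{tr}(\partial D)\,\omega\,dv .$$
Inner products in these expressions are taken with the metric at $u$.

**Lemma 3.2.** For an estimator with a normal form,
$$\begin{aligned}-G_N(u)={}&\|X\|^2+2\Lambda-\|P\|^2+O\big(\langle|z||v||X||\partial D|\rangle\big)\\&+\tilde O\big\{\varepsilon^\alpha(\|X\|^2+\|\partial D\|^2)+\varepsilon^2\|X\|+\varepsilon^4\big\}.\end{aligned}\tag{3.4}$$

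*Proof.* Let $\bar A(t)$ be the conditional mean of $A$ given $t$, under $p$ restricted to $|v|\le L$. By (3.1), the conditional mean of $v$ is $\tilde O(\varepsilon)$ and has $t$-derivative $\tilde O(1)$. Hence $\bar A=\tilde O(\varepsilon)$ and $\partial_t\bar A=\tilde O(1)$. Put
$$\rho=A-\bar A,\qquad \chi_0=s_0+\bar A,\qquad Y=\chi_0(\tau+D)-\chi_0(\tau).$$
Then $s-\chi_0(\tau)=\rho^*+Y$, where $\rho^*=\rho(\tau+D,v)$. The density of $(\tau,v)$ is $p^*=p(\tau+D,v)J$, where $J=\det(\mathrm{Id}+\partial D)$. We have
$$Y=\Theta X+\tilde O(\varepsilon^2|X|+\varepsilon^2|X|^2),\qquad \rho^*=\rho(\tau,v)+\tilde O(\varepsilon|X|),$$
$$p^*=p(\tau,v)J\{1+\tilde O(\varepsilon|X|)\}=w_u\omega\{1+\tilde O(\varepsilon^\alpha)\}.$$
Up to the errors described in §3.1, the loss is
$$\iint|\rho^*+Y|^2p^*-\iint\big|E[\rho^*+Y\mid\tau]\big|^2p^*.\tag{3.5}$$

Consider the first integral. Returning to the variable $t$ shows that $\iint|\rho^*|^2p^*=\Delta_N(\hat u;u)+O(\varepsilon^4)$, which is bounded by (3.2). Next,
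$$\iint|Y|^2p^*=\{1+\tilde O(\varepsilon^\alpha)\}\|X\|^2 .$$
Since $J-1=O(|\partial D|)$, the cross term $\iint\rho^*\cdot Y\,p^*$ differs from $\iint\rho(\tau,v)\cdot\Theta X\,p(\tau,v)$ by the errors allowed in (3.4). The latter integral is $\Lambda+\tilde O(\varepsilon^2\|X\|)$, by (3.1), $\bar A=\tilde O(\varepsilon)$ and $\int X\omega\,dv=0$.

For the second integral, use
$$\int X\omega\,dv=0,\qquad \int\rho\,p\,dv=0,\qquad J=1+\operatorname{tr}(\partial D)+O(|\partial D|^2).$$
These give
$$E[\rho^*+Y\mid\tau]=P(\tau)+\tilde O(\varepsilon^\alpha)\int(|X|+|\partial D|)\,\omega\,dv .$$
Since $\|P\|\le CL\|\partial D\|$, substitution in (3.5) proves the lemma. ∎

The term $\|X\|^2$ is the cost of moving the level sets, and $\Lambda$ is its interaction with the curvature. The term $\|P\|^2$ is information carried by the uneven spacing of neighboring level sets.

### 3.3 The linear term

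Define
$$\beta_N^{c\kappa}(\tau)=\varepsilon^{-1}\int X^cv^\kappa\omega\,dv,\qquad \Phi_{c\kappa}(u,\tau)=g^{ab}(u)\{\theta_a(u)\cdot\nu_\kappa(\tau)\}\Theta_{bc}(\tau).$$
The kernel $\Phi$ is smooth and vanishes at $\tau=u$. By (3.2),
$$\Lambda=\int\Phi\cdot\beta_N\,w_u\,d\tau+\varepsilon\langle f\cdot X\rangle+\tilde O(\varepsilon^2\|X\|),\tag{3.6}$$
where $f_a=-H_{ab\kappa}(u)z^bv^\kappa p_1(u,z,v)$ is odd in $z$.

**Lemma 3.3.** For a smooth field $\beta$ and $\varphi\in C_c^\infty(U)$,
$$\int\Phi\cdot\beta\,w_u\,d\tau=\varepsilon^2\{Z\cdot\beta-\operatorname{div}(H\beta)\}(u)+O(\varepsilon^4),\tag{3.7}$$
$$\int\varphi(u)^2\Phi(u,\tau)w_u(\tau)\,dV(u)=\sqrt{\det g(\tau)}\,\{\varepsilon^2\varphi\mathcal D\varphi(\tau)+O(\varepsilon^4)\}.\tag{3.8}$$

*Proof.* Laplace's method expands both integrals in powers of $\varepsilon^2$, and the constant terms vanish. The integrand of (3.7) is invariant under reparametrization. We may therefore compute its coefficient in coordinates with $g_{ab}=\delta_{ab}$ and $\Gamma_{abc}=0$ at $u$.

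At that point $\partial_cg_{ab}=T_{abc}$ and $\partial_c\log\sqrt{\det g}=T_c/2$, where $T_c=T_{aac}$. The third derivatives of $I(\eta(\tau),\eta(u))$ in $\tau$ are $2T_{abc}$. Hence, for smooth $F$ with $F(u)=0$,
$$\int Fw_u\,d\tau=\tfrac12\varepsilon^2(\partial_c\partial_cF-T_c\partial_cF)(u)+O(\varepsilon^4).$$

Take $F=\Phi\cdot\beta$, and write $\beta^a=\beta^{a\kappa}\nu_\kappa$ and $W=H\beta$. Differentiating the identity $\theta_a(\tau)\cdot\beta^b(\tau)=0$ once and twice, we find at $u$
$$\partial_cF=-W^c,$$
$$\partial_c\partial_cF=-\theta_{acc}\cdot\beta^a-2\theta_{ac}\cdot\partial_c\beta^a-2T_{abc}\,\theta_{ac}\cdot\beta^b .$$
On the other hand, $W^c=g^{cb}\theta_{ab}\cdot\beta^a$ gives
$$\operatorname{div}W=\theta_{acc}\cdot\beta^a+\theta_{ac}\cdot\partial_c\beta^a-\tfrac12T_cW^c .$$
The coefficient of $\varepsilon^2$ is thus
$$-\operatorname{div}W+\tfrac12\theta_{acc}\cdot\beta^a-T_{abc}\,\theta_{ac}\cdot\beta^b=Z\cdot\beta-\operatorname{div}W,$$
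which proves (3.7).

Finally, integrate (3.7) against $\varphi^2dV$ and integrate by parts. The coefficient becomes $\int\beta\cdot\varphi\mathcal D\varphi\,dV$. Since $\beta$ is arbitrary, this identifies the coefficient in (3.8). ∎

**Theorem 3.4.** For every smooth field $\beta$, the estimator
$$e_N^a=t^a-N^{-1}\beta^{a\kappa}(t)y^\kappa\tag{3.9}$$
belongs to $\mathcal E_1$ and satisfies $NG_N\to R(\beta)$.

Next, let $e=t-h(t,y)+O(|y|^4)$ be smooth and independent of $N$, where $h$ is a homogeneous cubic in $y$. Then $e\in\mathcal E_1$ and
$$NG_N\to2\operatorname{div}(H\beta)-2Z\cdot\beta-E|h(u,v)|^2,\qquad \beta^{a\kappa}=E[h^a(u,v)v^\kappa],\tag{3.10}$$
where $v$ is standard normal. Both limits are locally uniform.

*Proof.* In the first case put $h=\beta v$. In both cases, the construction in Lemma 3.1 gives
$$X=\varepsilon h(\tau,v)+\varepsilon^2h_1(\tau,v)+\tilde O(\varepsilon^3),\qquad \partial D=\tilde O(\varepsilon^3),$$
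where $h_1$ is a polynomial in $v$ with smooth coefficients. Hence $\beta_N=\beta+\varepsilon\beta_1+\tilde O(\varepsilon^2)$ with $\beta_1$ smooth.

We have $\Phi=\tilde O(\varepsilon)$ on the window, and $\langle f\cdot X\rangle=\tilde O(\varepsilon^2)$ because $f$ is odd in $z$. Thus (3.6) and (3.7) give
$$\Lambda=\varepsilon^2\{Z\cdot\beta-\operatorname{div}(H\beta)\}+\tilde O(\varepsilon^3).$$
Also $\|X\|^2=\varepsilon^2E|h|^2+\tilde O(\varepsilon^3)$. Lemma 3.2 now gives the limits, and with them (iii). ∎

## 4. SHARP BOUND AND ATTAINABLE GAINS

### 4.1 Bound for general estimators

**Theorem 4.1.** Let $e\in\mathcal E_\alpha$ and $\varphi\in C_c^\infty(U)$. If $\alpha>1/2$, then
$$\limsup_{N\to\infty}N\int G_N\varphi^2dV\le Q(\varphi),\tag{4.1}$$
and no smaller constant is valid for all $e\in\mathcal E_\alpha$. If $\alpha\le1/2$, then
$$\int G_N\varphi^2dV\le CN^{-2\alpha}(\log N)^C$$
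for some constant $C$ and all large $N$.

*Proof.* We first remove the derivatives of $D$ from (3.4). On a cube of side $\lambda$, the function $D(\cdot,v)$ differs from an affine function by $O(\lambda^{1+\alpha})$, and their derivatives differ by $O(\lambda^\alpha)$. The root mean square of the derivative of an affine function on such a cube is at most $C/\lambda$ times that of the function.

Divide the $\tau$-window into equal cubes with side $\lambda$ of order $L^3/N$. The weight $w_u$ varies by a bounded factor on each of them. Therefore
$$\|\partial D\|\le CL^{-3}\|X\|+\tilde O(\varepsilon^{2\alpha}).$$
We also have $\|P\|\le CL\|\partial D\|$ and $|z||v|\le CL^2$. Lemma 3.2 and the inequality $2ab\le a^2/L+Lb^2$ now give
$$-G_N(u)\ge\{1-o(1)\}\|X\|^2+2\Lambda-\tilde O(\varepsilon^{4\alpha}).\tag{4.2}$$
Since $|\Lambda|\le C\|X\|$, condition (iii) implies $\|X\|=O(1)$. Integration in $u$ then shows that $\iint|X|^2\omega\,dv\,d\tau=O(1)$ over any compact set of $\tau$.

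We next integrate (4.2) against $\varphi^2dV$. Put
$$\Xi^2=\iint\varphi(\tau)^2|X(\tau,v)|^2\omega\,dv\,dV(\tau),$$
with the norm now taken at $\tau$. There are three terms to estimate.

For the quadratic term, the Cauchy–Schwarz inequality and Laplace's method give
$$\frac1{\sqrt{\det g(\tau)}}\int\varphi(u)^2w_u(\tau)dV(u)\ge\frac{\{\varphi(\tau)+O(\varepsilon^2)\}^2}{1+O(\varepsilon^2)}\ge(1-2\varepsilon)\varphi(\tau)^2-O(\varepsilon^3).$$
Hence
$$\int\|X\|^2\varphi^2dV\ge\{1-o(1)\}\Xi^2-O(\varepsilon^3).$$

For the first term of (3.6), Bessel's inequality gives $\varepsilon^2|\beta_N|^2\le\int|X|^2\omega\,dv$. By (3.8), its integral is
$$\varepsilon^2\int\varphi\beta_N\cdot\mathcal D\varphi\,dV+O(\varepsilon^3)\ge-\varepsilon\,\Xi\,Q(\varphi)^{1/2}-O(\varepsilon^3).$$

For the second term of (3.6), fix $(\tau,v)$ and substitute $u=\tau-\varepsilon z$. Then
$$\varphi(u)^2=\varphi(\tau)^2+\tilde O(\varepsilon|\varphi(\tau)|+\varepsilon^2),\qquad f(u,z,v)=f(\tau,z,v)+\tilde O(\varepsilon).$$
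The measure $w_u(\tau)dV(u)$ is proportional to a centered normal measure in $z$, up to a factor $1+\tilde O(\varepsilon)$. Since $f$ is odd in $z$,
$$\int\varphi(u)^2f\,w_u(\tau)\,dV(u)=\tilde O(\varepsilon|\varphi(\tau)|+\varepsilon^2).$$
This term therefore contributes $\tilde O(\varepsilon^2\Xi+\varepsilon^3)$.

The remainder in (3.6) is at most $\|X\|^2/L+\tilde O(\varepsilon^4)$ and is absorbed in (4.2). Collecting the terms, we obtain
$$\begin{aligned}\int G_N\varphi^2dV&\le2\varepsilon\,\Xi\,Q(\varphi)^{1/2}-\{1-o(1)\}\Xi^2+\tilde O(\varepsilon^{4\alpha}+\varepsilon^3)\\&\le\{1+o(1)\}\varepsilon^2Q(\varphi)+\tilde O(\varepsilon^{4\alpha}+\varepsilon^3).\end{aligned}$$
This proves both bounds.

For sharpness, use (3.9) with $\beta=-\varphi\mathcal D\varphi/(\varphi^2+\delta)$, where $\delta>0$. Since $\mathcal D\varphi=0$ almost everywhere on $\{\varphi=0\}$, the last integral in (2.2) tends to zero with $\delta$, by dominated convergence. ∎

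### 4.2 Characterization of the attainable gains

We use the Allegretto–Piepenbrink theorem (see Agmon (1983)) in the following form. Let $\mathcal L$ be a formally symmetric second-order elliptic operator with smooth real coefficients on a connected noncompact manifold. If its quadratic form is nonnegative on $C_c^\infty$, then $\mathcal L\varphi_0=0$ has a smooth positive solution.

**Theorem 4.2.** Assume $A_3$, and let $1/2<\alpha\le1$. For a smooth function $q$ on $U$, the following are equivalent.

(a) Some member of $\mathcal E_\alpha$ attains $q$.

(b) $\int q\varphi^2dV\le Q(\varphi)$ for all $\varphi\in C_c^\infty(U)$.

(c) Some estimator of the form (3.9) satisfies $NG_N\to q$ locally uniformly.

In particular, the largest attainable constant is
$$\lambda_0=\inf_{\varphi\ne0}\ Q(\varphi)\Big/\int\varphi^2dV .$$

*Proof.* Clearly (c) implies (a), and (a) implies (b) by Theorem 4.1.

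Assume (b). The formal adjoint of $\mathcal D$ is $\mathcal D^*\beta=Z\cdot\beta-2\operatorname{div}(H\beta)$. The operator $\mathcal D^*\mathcal D-q$ is elliptic by $A_3$, so that there is $\varphi_0>0$ with $\mathcal D^*\mathcal D\varphi_0=q\varphi_0$. Put $\beta=-\mathcal D\varphi_0/\varphi_0$. Then $2H\nabla\varphi_0=-\varphi_0(\beta+Z)$, and
$$q\varphi_0=-\mathcal D^*(\varphi_0\beta)=\varphi_0\{2\operatorname{div}(H\beta)-Z\cdot\beta\}+2(H\nabla\varphi_0)\cdot\beta=\varphi_0R(\beta).$$
Theorem 3.4 gives (c). ∎

### 4.3 Estimators independent of the sample size

The correction in (3.9) uses $N$. An estimator that is a fixed function of $\bar x$ can use $|y|^2$ in place of $N^{-1}$, at a cost which depends only on the codimension. Put
$$\vartheta=\frac{k+2}{k+4}.$$

**Theorem 4.3.** Assume $A_3$. A smooth function $q$ is attained by a consistent estimator which is independent of $N$ and $C^\infty$ near $\eta(U)$, if and only if
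$$\int q\varphi^2dV\le\vartheta\,Q(\varphi)\qquad\text{for all }\varphi\in C_c^\infty(U).\tag{4.3}$$

*Proof.* Suppose that such an estimator attains $q$. Its loss is then locally bounded. Expand it in homogeneous polynomials of $y$ as
$$e=t-h^{(1)}-h^{(2)}-h+O(|y|^4).$$
The estimate of $B_u$ in Lemma 3.1 shows that $h^{(1)}=0$. Consequently $X=h^{(2)}(u,v)-Eh^{(2)}+\tilde O(\varepsilon)$ and $\partial D=\tilde O(\varepsilon^2)$. Since $A$ is odd in $v$, Lemma 3.2 gives $G_N\to-E|h^{(2)}-Eh^{(2)}|^2$. Hence $h^{(2)}=0$, and (3.10) applies.

A homogeneous polynomial $F$ of degree $d$ satisfies $E[F(v)|v|^2]=(k+d)EF(v)$. Therefore
$$E\big[h\cdot(\beta v)|v|^2\big]=(k+4)|\beta|^2,\qquad E\big[|\beta v|^2|v|^4\big]=(k+2)(k+4)|\beta|^2 .$$
By the Cauchy–Schwarz inequality, $E|h|^2\ge|\beta|^2/\vartheta$. The limit in (3.10) is thus at most $\vartheta R(\beta/\vartheta)$, and (2.2) gives (4.3).

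Conversely, under (4.3), Theorem 4.2 provides $\beta$ with $R(\beta)=q/\vartheta$. By (3.10) and the same moment formulas, the estimator
$$e^a=t^a-\frac{|y|^2}{k+4}\,\beta^{a\kappa}(t)y^\kappa\tag{4.4}$$
satisfies $NG_N\to\vartheta R(\beta)=q$. ∎

These results include the nonexistence statement reported by Amari (1987), now for the whole class $\mathcal E_\alpha$ with $\alpha>1/2$. At a point where $H\ne0$, we can make $R(\beta)$ arbitrarily large by taking $\beta=0$ there and choosing its derivative. An estimator as good as every estimator (4.4), up to a locally uniform $o(N^{-1})$, would therefore have $NG_N\to\infty$ uniformly on compact subsets of $\{H\neq0\}$. This contradicts (4.1), unless $H$ vanishes identically.

## 5. ESTIMATORS OF LOW REGULARITY

When $\alpha\le1/2$, the term $\|P\|^2$ in (3.4) can dominate. To make it do so, we give the level sets ripples of wavelength about $N^{-1}$. The distance from the model again serves as a substitute for the sample size. Instability under rapid oscillation is known in a related least squares problem, that of principal curves (Duchamp and Stuetzle (1996)).

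**Theorem 5.1.** Assume that $\gamma$ never vanishes, and let $0<\alpha\le1/2$.

(a) For every compact $U_0\subset U$ and every $c_*>0$, there is $e\in\mathcal E_\alpha$, independent of $N$, such that $G_N\ge c_*N^{-2\alpha}$ on $U_0$ for all large $N$.

(b) If $\alpha<1/2$, there is $e\in\mathcal E_\alpha$, independent of $N$, such that $NG_N\to\infty$ locally uniformly on the whole of $U$.

In particular, (4.1) fails for every $\alpha\le1/2$.

*Proof.* Take a nonzero smooth function $\xi$ with $0\le\xi\le1$ and support in $(1,2)$. Let $\kappa(j)$ run periodically through $1,\dots,k$. For constants $a_0>0$ and $0<c<1$, put
$$\xi_j(y)=\xi(2^j|y|)\,2^jy^{\kappa(j)},\qquad \lambda_j=c\,4^{-j}.$$
Let the displacement have only a first component,
$$D^1=a_0\sum_{j\ge1}\lambda_j^{1+\alpha}\sin(\tau^1/\lambda_j)\,\zeta_j(\tau)\,\xi_j(y).$$
Here $\zeta_j\in C_c^\infty(U)$ takes values in $[0,1]$ and equals one on any given compact set for large $j$. We take the first few $\zeta_j$ to be zero, and let the others exhaust $U$ so slowly that $|\partial D|\le1/2$. The equation $t=\tau+D$ then has a unique solution, and we set $e=\tau$.

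Locally, the $j$-th summand has gradient $O(4^{-j\alpha})$ and Hessian $O(4^{j(1-\alpha)})$ in $(\tau,y)$. The summands thus have bounded $C^{1,\alpha}$ norms, and their supports are disjoint. Hence $D$ and $e$ are locally $C^{1,\alpha}$. Moreover, $D$ is odd in $y$, so that $e(\eta(u))=u$ and $\int D\omega\,dv=0$.

Only indices with $2^{-j}\le\varepsilon L$ occur in the window. For these, $\zeta_j=1$ there when $N$ is large. Since $\lambda_j\le c|y|^2$ on the support of $\xi_j$,
$$|X|\le Ca_0c^{1+\alpha}\varepsilon^{2\alpha}|v|^{2+2\alpha},\qquad |\partial D|\le Ca_0c^\alpha\varepsilon^{2\alpha}|v|^{2\alpha},$$
where $C$ does not depend on $a_0$ or $c$. Thus $D$ is a normal form, and Lemma 3.2 shows that (iii) holds. Also
$$\|X\|^2+\langle|z||v||X||\partial D|\rangle\le Ca_0^2c^{1+2\alpha}\varepsilon^{4\alpha}.\tag{5.1}$$

Write $A=A_\kappa(\tau)v^\kappa$. By symmetry in $v$,
$$P=a_0\sum_j\lambda_j^\alpha\mu_j\cos(\tau^1/\lambda_j)A_{\kappa(j)}(\tau),\qquad \mu_j=\int\xi_j(\varepsilon v)v^{\kappa(j)}\omega\,dv .$$
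The frequencies $1/\lambda_j$ that occur, and their sums and nonzero differences, have absolute value at least $\varepsilon^{-2}L^{-2}$. Each $\tau$-derivative of $A$, $\Theta$, $p_1$ or $w_u$ costs at most a factor $\tilde O(\varepsilon^{-1})$. Each integration by parts in $\tau^1$ therefore gains a factor $\tilde O(\varepsilon)$, and the boundary terms are smaller than every power of $N$. The amplitudes $\lambda_j^\alpha$ and $N\lambda_j^{1+\alpha}$ have sums $\tilde O(\varepsilon^{2\alpha})$. Integrating by parts twice in $\Lambda$ and once in $\|P\|^2$, we obtain
$$\Lambda=\tilde O(\varepsilon^{2+2\alpha}),\qquad \|P\|^2=\tfrac12a_0^2\sum_j\lambda_j^{2\alpha}\mu_j^2\|A_{\kappa(j)}\|^2+\tilde O(\varepsilon^{1+4\alpha}).$$

For the $k$ indices with $1\le2^j\varepsilon<2^k$, the numbers $\mu_j$ are bounded below by a positive constant. By (3.2), $\sum_\kappa\|A_\kappa\|^2\to\gamma^2$. Hence (3.4) and (5.1) give, on $U_0$,
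$$G_N\ge a_0^2c^{2\alpha}\varepsilon^{4\alpha}\{c_1-Cc-o(1)\},\tag{5.2}$$
where $c_1>0$ and $C$ do not depend on $a_0$ or $c$. Choosing first $c$ small and then $a_0$ large proves (a).

For (b), take $a_0=1$ and $\lambda_j=4^{-j}/j$. Every index in the window has $1/j=O(1/L)$, and the $k$ indices used above have $1/j$ of exact order $1/L$. The same estimates give (5.2) on every compact set, with $c$ of order $1/L$. Thus $G_N$ is locally bounded below by a positive multiple of $(N\log N)^{-2\alpha}$. ∎

## 6. ADMISSIBILITY OF THE MAXIMUM LIKELIHOOD ESTIMATOR

### 6.1 A geometrical criterion

In this chapter we assume $A_3$ and take $\alpha>1/2$. We call the m.l.e. **admissible at order $N^{-1}$** if no member of $\mathcal E_\alpha$ attains a smooth function $q\ge0$ other than zero. By Theorems 4.2 and 4.3, this notion does not depend on $\alpha$. It is also unchanged if we allow only smooth estimators independent of $N$.

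A smooth positive function $\pi$ is called **recurrent** if there are $f_j\in C_c^\infty(U)$ with
$$f_j\to1\ \text{ in }L^2_{\rm loc},\qquad \int|H\nabla f_j|^2\pi\,dV\to0 .$$

**Theorem 6.1.** Under $A_3$, the m.l.e. is admissible at order $N^{-1}$ if and only if the equation
$$Z+H\nabla\log\pi=0\tag{6.1}$$
has a recurrent solution.

*Proof.* If (6.1) holds, then
$$Q(\pi^{1/2}f)=4\int|H\nabla f|^2\pi\,dV.\tag{6.2}$$
If $\pi$ is recurrent and $q\ge0$ is attained, Theorem 4.2 gives $\int q\pi f_j^2dV\to0$. Hence $q=0$.

Conversely, suppose that the m.l.e. is admissible, and fix a nonzero $q\ge0$ in $C_c^\infty(U)$. No positive multiple of $q$ is attained. By Theorem 4.2, there are $\varphi_j\in C_c^\infty(U)$ with $\int q\varphi_j^2dV=1$ and $Q(\varphi_j)\to0$.

Let $\Omega$ be a relatively compact convex open subset of $U$ containing the support of $q$. By $A_3$, we have $|\nabla\varphi|\le C(|\mathcal D\varphi|+|\varphi|)$ on $\Omega$. For a weak solution of $\mathcal D\varphi=0$, the differential $d\varphi$ is $\varphi$ times a smooth one-form. Such a solution is therefore smooth, and it vanishes either everywhere or nowhere.

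The norms of $\varphi_j$ in $L^2(\Omega)$ are bounded. Otherwise, normalization and Rellich's theorem would yield a nonzero solution of $\mathcal D\varphi=0$ with $\int q\varphi^2dV=0$, which is impossible. By Rellich's theorem and a diagonal argument, a subsequence converges in $L^2_{\rm loc}(U)$ to a solution $\varphi_0$ with $\int q\varphi_0^2dV=1$. Then $\pi=\varphi_0^2$ is positive and solves (6.1). It is recurrent by (6.2), with $f_j=\varphi_j/\varphi_0$. ∎

Equation (6.1) imposes $mk$ conditions on one unknown function. When $m=1$, let $K^\perp$ be the component of $K$ orthogonal to $H$, which is the third-order exponential curvature of Amari (1987, §4.3). In an arc-length parameter, the field $\beta=-K^\perp/2$ satisfies
$$H\beta=0,\qquad R(\beta)=\tfrac14|K^\perp|^2 .$$
Thus, in a one-parameter model with $\gamma>0$, the m.l.e. is inadmissible whenever the third-order curvature is nonzero somewhere. The first example below shows that it can also be inadmissible for a plane curve.

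### 6.2 Normal distribution with known coefficient of variation

Let the observations have the distribution $N(e^u,\sigma^2e^{2u})$, where $u\in R$ and $\sigma>0$ is known. The canonical statistic $(x,x^2)$ satisfies $A_2$, and
$$\theta(u)=\sigma^{-2}\big(e^{-u},-\tfrac12e^{-2u}\big),\qquad \theta'''+3\theta''+2\theta'=0 .$$
In terms of the standardized observation $x_0$, the score is $x_0/\sigma+x_0^2-1$. Its derivative in $u$ is $-3x_0/\sigma-2x_0^2$ plus a constant. Hence
$$g=2+\sigma^{-2},\qquad \Gamma_{111}=2-3g,\qquad T_{111}=6g-4,\qquad \gamma^2=\frac2{\sigma^2g^3}.$$
It follows that $K=(6-6/g)H$ and $Z=(1-3g)g^{-2}H$. All these quantities are constant, so that
$$Q(\varphi)=|Z|^2\int\varphi^2dV+4\gamma^2\int|\nabla\varphi|^2dV,\qquad \lambda_0=|Z|^2=\frac{(3g-1)^2}{g^3}\,\gamma^2 .$$

Let $\hat J$ be the observed information per observation, so that $Hy=g-\hat J$. The choice $\beta=-Z$ in (3.9) gives
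$$e_N=\hat u+\frac{3g-1}{Ng^3}\,(\hat J-g).$$
This estimator gains $\{\lambda_0+o(1)\}/N$ at every $u$, and no member of $\mathcal E_\alpha$ with $\alpha>1/2$ attains a larger constant. For $\sigma=1$ we have $\gamma^2=2/27$ and $\lambda_0=128/729$. The best constant for smooth estimators independent of $N$ is $3\lambda_0/5$.

### 6.3 Several problems of the Nile

For $a=1,\dots,m$, let $x_a$ and $x_a'$ be exponential variables with rates $e^{u^a}$ and $e^{-u^a}$, all independent, where $u\in R^m$. Then $g_{ab}=2\delta_{ab}$ and $\Gamma=T=0$. In each factor $\theta'''=\theta'$, and the second derivative of the log likelihood has variance 2. Consequently $A_3$ holds, $Z=0$, and
$$Q(\varphi)=\int\sum_a(\partial_a\varphi)^2dV .$$
The solutions of (6.1) are the constants. They are recurrent exactly when Euclidean space $R^m$ is recurrent. By Theorem 6.1, **the m.l.e. is admissible at order $N^{-1}$ if and only if $m\le2$.**

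For $m\ge3$, take $\varphi_0=(1+\sum_b(u^b)^2)^{-(m-2)/2}$ in the proof of Theorem 4.2. Put
$$\hat u^a=\tfrac12\log(\bar x_a'/\bar x_a),\qquad r_a=(\bar x_a\bar x_a')^{1/2}.$$
The resulting estimator, with no summation over $a$, and its gain are
$$e_N^a=\hat u^a\left\{1+\frac{(m-2)(r_a-1)}{N\big(1+\sum_b(\hat u^b)^2\big)}\right\},\qquad NG_N(u)\to\frac{m(m-2)}{\big(1+\sum_b(u^b)^2\big)^2}>0 .$$
No function of $\hat u$ alone can have more information than $\hat u$. The gain arises because the amount of shrinkage varies with the ancillary statistics $r_a$.
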